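\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mean}{\mathrm{Mean}}
\newcommand{\xps}{x_{\mathrm{PS}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bigO}{\mathcal{O}}

\title{How Far Missing Data Can Move the Consensus\\ in Predictive Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that feeds predicted opinions back into a social network can drive it to consensus. Wu, Abebe and Mendler-D\"unner showed that this remains true when unobserved opinions are replaced by the observed mean. They also showed that full observation preserves the average opinion on regular graphs with homogeneous susceptibilities. In the same setting, we determine how much of this second guarantee survives missing data. On suitable $3$-regular graphs and under strong platform influence, imputing the mean for one random individual hands the consensus to a vanishing minority. With $k\le n/2$ of $n$ individuals unobserved, the threshold size of such a minority is $(n^2/k)^{1/3}$ for a worst-case unobserved set and $\max\{k,(n^2/k)^{1/3}\}$ for a random one. We then consider all platforms that repeat the observed opinions and impute a common value, computed continuously from the current observations without knowledge of the graph. When a fraction $p$ is unobserved, the smallest achievable worst-case shift of the equilibrium average is exactly $(1+p)/4$. A median with phantom votes attains it. With at least two peer steps per round, a single unobserved individual already forces a worst-case shift arbitrarily close to $1/4$.
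\end{abstract}

\section{Introduction}

When predictions shape the opinions they are meant to track, the platform making them has a say in what a population comes to believe. \citet{wu26} capture this in a model they call a predictive loop. Individuals move toward the platform's predictions, talk to their peers, and express opinions from which the next predictions are made. Their main finding is that the loop produces a consensus as susceptibility to the platform approaches its maximum.

A consensus raises the question of whose opinion it is. Under full observation the answer is reassuring. On a regular graph with homogeneous susceptibilities, the average opinion at equilibrium equals the average innate opinion \citep[Proposition~3]{wu26}. Real platforms, however, do not observe everyone. Wu et al.\ show that consensus persists if the unobserved individuals are assigned the mean of the observed ones (their Theorem~2), but this result does not locate the consensus. One might hope to combine the two statements. Filling in a fraction $p$ of the opinions changes the average by at most $p$ in any one round, which suggests that the consensus should move little when $p$ is small.

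We show that no such improvement is possible, and we find the best guarantee that can take its place.

\subsection{Our work}

We study platforms that predict observed individuals perfectly and give the $k=pn$ unobserved individuals a common value, computed from the current observations. Unless we say otherwise, the graph is connected and regular and susceptibilities are homogeneous. Full observation then gives everyone the same weight, so any shift of the average is due to missing data. We call this shift the bias.

\begin{itemize}
\item \emph{Mean imputation can empower a vanishing minority.} In the limit of strong platform influence, an individual's weight is governed by the time a random walk needs to get from them to someone unobserved. For $k\le n/2$ we determine the order of the smallest group that can hold almost all the weight. It is $(n^2/k)^{1/3}$ for a worst-case unobserved set and $\max\{k,(n^2/k)^{1/3}\}$ for a uniformly random one (Theorem~\ref{thm:mean}). In particular, the bias can approach $1$ with a single random individual missing. Every smooth symmetric rule that respects unanimity has the same limiting consensus.

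\item \emph{No continuous rule that is blind to the graph avoids a constant bias.} For every such rule there is an instance with a stable point of bias arbitrarily close to $(1+p)/4$, or larger. If there are at least two peer steps per round, one unobserved individual suffices to approach $1/4$ (Theorem~\ref{thm:lower}).

\item \emph{A phantom median is optimal.} An explicit rule has bias at most $(1+p)/4$ on every instance, and its loop converges to a unique stable point (Theorem~\ref{thm:upper}). The guarantee extends to all connected graphs and heterogeneous peer susceptibilities if the platform knows the weights that individuals have under full observation, and the average is taken with these weights.
\end{itemize}

\section{Preliminaries and related work}

\paragraph{The social network.}
The population is a connected simple graph $\G$ on $[n]$. The matrix $W$ averages over neighbors, so that $W_{ij}=1/d_i$ if $j$ is one of the $d_i$ neighbors of $i$, and $W_{ij}=0$ otherwise. Opinions lie in $[0,1]$.

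\subsection{Peer influence and social power}

In the model of \citet{fj90}, individuals start from $x_{\mathrm{init}}$ and repeat the update $x\mapsto(I-\Lambda_\alpha)x_{\mathrm{init}}+\Lambda_\alpha Wx$. The diagonal matrix $\Lambda_\alpha$ holds the peer susceptibilities $\alpha_i\in(0,1)$. After $K\in\{1,2,\dots,\infty\}$ steps the opinions are $\Psi x_{\mathrm{init}}$, where
\[
\Psi=\sum_{t=0}^{K-1}(\Lambda_\alpha W)^t(I-\Lambda_\alpha)+(\Lambda_\alpha W)^K
\]
and the last term is absent for $K=\infty$. This matrix is row-stochastic and irreducible, and we write $\pi$ for its stationary distribution. If $\alpha_i\equiv\alpha$, then $\pi$ is proportional to the degrees. If the graph is also regular, then $\Psi$ is symmetric and $\pi$ is uniform.

\citet{golub10} show that repeated averaging aggregates information well exactly when the largest individual weight vanishes. It is also known that one agent who never updates can sway such a process \citep[see, e.g.,][]{amir25}. Our examples have neither hubs nor such agents. All individuals have the same degree and the same susceptibilities.

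\subsection{Platforms that aggregate opinions}

Besides \citet{wu26}, the closest work is that of \citet{acemoglu26}. They add to DeGroot dynamics an aggregator that feeds a weighted average of beliefs back to every agent, and they express the resulting consensus in closed form. On two-island networks with fast updating, they show that the training weights that robustly improve learning have measure zero. Their aggregators are linear. Our lower bound covers nonlinear rules, applies when only one individual receives the aggregate, and has a matching upper bound. We are not aware of earlier sharp bounds on the bias caused by imputation in these loops.

Mean imputation corresponds to a random walk that restarts whenever it reaches an unobserved node. The description of such a process by occupation times is known \citep{benari09,avrachenkov14}, and Proposition~\ref{prop:weights} adapts it to predictive loops. Our estimates for these times use standard arguments for walks on regular graphs \citep[Chapter~6]{aldous02} and the idea of bounding the time needed to see a given number of nodes \citep{barnes96}.

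\subsection{Medians with phantom votes}

\citet{moulin80} characterized strategyproof rules on a line through medians of the votes and fixed phantom votes. Evenly spaced phantoms appear in budget aggregation \citep{freeman21}. \citet{caragiannis22} prove that this rule stays within $1/4$ of the mean of its inputs and that no strategyproof rule does better. We borrow the rule, with adjusted phantoms, and the counting step of their upper bound. Their results do not imply ours. Our individuals are not strategic, our lower bound allows the mean itself, and our benchmark is the average of innate opinions that the rule does not see at equilibrium. We link observed to innate opinions through a form of Hopf's maximal ergodic inequality, proved in the manner of \citet{garsia65}.

\paragraph{Mathematical conventions.}
We write $\one_S$ for the indicator of $S$, $v_S$ for the restriction of a vector $v$ to $S$, and $v(S)=\sum_{i\in S}v_i$. We set $\Mean(v)=v([n])/n$. Vector inequalities and $\bigO(\cdot)$ terms are understood entrywise.

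\section{A model of predictive loops with missing data}
\label{sec:model}

The population is split into a nonempty observed set $O$ and an unobserved set $U$ of size $k\ge1$. Individuals have innate opinions $x^*\in[0,1]^n$ and a common platform susceptibility $\beta\in[0,1)$. We abbreviate $\delta=1-\beta$. An \emph{imputation rule} is a continuous function $F:[0,1]^O\to[0,1]$. Expressed opinions $x^{(t)}$ and predictions $f^{(t)}\in[0,1]^n$ evolve as
\begin{equation}
x^{(t)}=\Psi\big(\delta x^*+\beta f^{(t)}\big),\qquad
f^{(t+1)}_i=\begin{cases}x^{(t)}_i,& i\in O,\\ F\big(x^{(t)}_O\big),& i\in U.\end{cases}
\label{eq:loop}
\end{equation}
When $F$ is the arithmetic mean, this is the partial observation model of \citet{wu26} with homogeneous $\beta$.

\begin{example}[Opting out of tracking]
A news service shows each user content that matches the position they last expressed. A few users have turned off tracking, and they receive a default feed based on what the others express. These users still talk to their friends. The rule $F$ sets the position of the default feed.
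\end{example}

\subsection{Performative stability}

A fixed point of \eqref{eq:loop} is called performatively stable \citep{perdomo20}. To describe these points, first freeze the imputed value at some $\varphi\in[0,1]$ and consider
\begin{equation}
x=\Psi(\delta x^*+\beta f),\qquad f_O=x_O,\qquad f_U=\varphi\one .
\label{eq:frozen}
\end{equation}
The map defining $f_O$ is affine, monotone in $(f_O,\varphi)$, and a $\beta$-contraction in $f_O$ for the maximum norm. Hence \eqref{eq:frozen} has a unique solution $x(\varphi)\in[0,1]^n$, which is affine and nondecreasing in $\varphi$. The stable opinions are the vectors $\xps=x(\varphi)$ with $F(x(\varphi)_O)=\varphi$, and at least one exists by continuity.

If $F$ is $1$-Lipschitz for the maximum norm, as the mean and the median are, then the whole loop is a $\beta$-contraction. The stable point is then unique and is reached from every initial prediction.

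Under full observation $f=x$, and multiplying \eqref{eq:frozen} by $\pi^\top$ gives $\pi^\top\xps=\pi^\top x^*$. We therefore define the \emph{bias} of a stable point as $|\pi^\top\xps-\pi^\top x^*|$. In Sections~\ref{sec:mean} and~\ref{sec:lower} the graph is regular and $\alpha_i\equiv\alpha$, so the bias is
\[
|\Mean(\xps)-\Mean(x^*)|.
\]

\section{Minority influence under mean imputation}
\label{sec:mean}

\subsection{Influence as a hitting time}

Let $(Y_t)_{t\ge0}$ be the Markov chain with transition matrix $\Psi$, and let $\tau=\min\{t\ge0:Y_t\in U\}$. Define
\begin{equation}
h_i=\E\Big[\sum_{t<\tau}\beta^t\;\Big|\;Y_0=i\Big],\qquad Z=\sum_i h_i,\qquad w=\frac{\Psi h}{Z}.
\label{eq:weights}
\end{equation}
Since $\Psi$ is doubly stochastic, $w$ is a probability vector. As $\beta\to1$, the entry $h_i$ increases to the expected hitting time of $U$ from $i$, and $w$ has a limit $\bar w$.

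\begin{proposition}[Weights under imputation]
\label{prop:weights}
Let $\G$ be connected and regular, and let $\alpha_i\equiv\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Under mean imputation, the average observed opinion at the stable point is $w^\top x^*$.
\item[(b)] Let $F$ be a fixed rule that is continuously differentiable, is symmetric in its arguments, and satisfies $F(c\one)=c$ for all $c$. Then all its stable points converge to the consensus $(\bar w^\top x^*)\one$ as $\beta\to1$.
\end{enumerate}
\end{proposition}

Although the platform weighs all observations equally, the loop favors those who are far from the unobserved. Their opinions are pulled only weakly toward the imputed value, so they deviate from it the most and dominate its next update. Part~(b) shows that no smooth rule of this kind changes the limit.

\subsection{The smallest decisive minority}

We now ask how small a group $S$ can be and still hold almost all the weight. The two relevant scales are
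\[
s_{\mathrm{worst}}=(n^2/k)^{1/3},\qquad s_{\mathrm{rand}}=\max\{k,(n^2/k)^{1/3}\}.
\]

\begin{theorem}[Sharp size of a decisive minority]
\label{thm:mean}
Fix $\alpha_i\equiv\alpha\in(0,1)$ and $K\in\{1,\dots,\infty\}$, and let $1\le k\le n/2$.
\begin{enumerate}
\item[(a)] There is a constant $C=C(\alpha)$ such that, for every connected regular graph, every $\beta<1$ and every fixed $S\subseteq[n]$,
\begin{align*}
w(S)&\le C|S|/s_{\mathrm{worst}}&&\text{for every $U$ of size $k$,}\\
\E\,w(S)&\le C|S|/s_{\mathrm{rand}}&&\text{for a uniformly random $U$ of size $k$.}
\end{align*}
\item[(b)] Let $n\to\infty$ through even integers, with $k=k(n)$ and $s=s(n)=o(n)$. There are connected $3$-regular graphs and sets $S$ with $|S|\le s$ for which the following hold.
\begin{itemize}
\item If $s/s_{\mathrm{worst}}\to\infty$, then $w(S)\to1$, uniformly over all $U$ of size $k$ disjoint from $S$ and all $\beta$ with $1-\beta\le s^{-2}$.
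\item If $s/s_{\mathrm{rand}}\to\infty$ and $U$ is uniformly random of size $k$, then $w(S)\to1$ in probability, uniformly over all $\beta$ with $1-\beta\le\max\{s^{-2},(k/n)^2\}$.
\end{itemize}
\end{enumerate}
\end{theorem}

The graphs in (b) are expanders with one edge replaced by a long corridor, and $S$ is the corridor. For an illustration, take $k=1$, $s=n^{3/4}$ and $x^*=\one_S$. With full observation the consensus is at most $n^{-1/4}$. With one random individual unobserved it tends to $1$ in probability. The bias thus approaches the largest value that opinions in $[0,1]$ allow.

The theorem also says when it helps that data are missing at random. For $k\le\sqrt n$ the two thresholds coincide, so it does not help at all. For larger $k$, random unobserved individuals cut every corridor into short pieces. A decisive minority then needs at least order $k$ members. Under random missingness the threshold is smallest at $k=\sqrt n$, where it equals $\sqrt n$.

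\section{A lower bound for all imputation rules}
\label{sec:lower}

Proposition~\ref{prop:weights} leaves room for rules that are not smooth, that treat individuals differently, or that are tuned to the parameters. The next result covers all of them. The rule may depend on $n$, $U$, $\alpha$, $\beta$ and $K$. It may even be designed in the knowledge that the network is one of two given graphs.

\begin{theorem}[Unavoidable bias]
\label{thm:lower}
Let $\alpha_i\equiv\alpha\in(0,1)$ and $\varepsilon>0$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] The fraction $p=k/n$ is a prescribed rational number in $(0,1)$, and $1\le K\le\infty$.
\item[(ii)] We have $k=1$, so that $p=1/n$, and $2\le K\le\infty$.
\end{enumerate}
Then there are $n$, a set $U$ of the required size, two connected regular graphs $\G^+,\G^-$ on $[n]$, and $\beta_0<1$ with the following property. For every $\beta\in[\beta_0,1)$ and every continuous rule $F$, there are innate opinions for which the loop on $\G^+$ or on $\G^-$ has a stable point with
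\[
|\Mean(\xps)-\Mean(x^*)|\ \ge\ \frac{1+p}{4}-\varepsilon .
\]
\end{theorem}

Near consensus, an observed deviation reflects both how much a group disagrees and how well it is insulated from the unobserved. The platform cannot separate the two. Suppose it imputes $c$ and sees half of the observed individuals slightly above $c$ and half slightly below. In $\G^+$, the upper half has innate opinions near $1$ and many ties to $U$, while the lower half has innate opinions near $c$ and almost no such ties. In $\G^-$ the roles are reversed, and the lower half has innate opinions near $0$. We make the observations in the two instances exactly equal. The unobserved individuals can hold opinion $1$ in the first and $0$ in the second. The innate averages then differ by about $(1+p)/2$, so $c$ is far from one of them.

\section{An optimal imputation rule}
\label{sec:upper}

The lower bound suggests using the signs of the deviations and ignoring their sizes. The next result shows that the signs carry reliable information on every network. In this section the graph need not be regular and the $\alpha_i$ may differ.

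\begin{proposition}[Maximal inequality]
\label{prop:maximal}
Let $\G$ be connected and $\alpha_i\in(0,1)$. Let $x$ solve \eqref{eq:frozen}, and put $A^+=\{i\in O:x_i\ge\varphi\}$ and $A^-=\{i\in O:x_i\le\varphi\}$. Then $\varphi\,\pi(A^+)\le\pi^\top x^*$, and
\[
-\beta(1-\varphi)\big(1-\pi(A^-)\big)\ \le\ \pi^\top x-\pi^\top x^*\ \le\ \beta\varphi\big(1-\pi(A^+)\big).
\]
\end{proposition}

Write $p=\pi(U)$, which equals $k/n$ when $\pi$ is uniform. A median of the observed opinions, weighted by $\pi$, has $\pi(A^+)\ge(1-p)/2$. Its imputed value is therefore at most $2\pi^\top x^*/(1-p)$, which already rules out the capture in Theorem~\ref{thm:mean}. To obtain the best constant we balance the two sides of the proposition. Define
\begin{equation}
F^\circ(x_O)=\max_{A\subseteq O}\ \min\Big\{\min_{i\in A}x_i,\ \frac{p+\pi(A)}{1+p}\Big\},
\label{eq:rule}
\end{equation}
where a minimum over the empty set is $+\infty$. For uniform $\pi$, this is the median of the $n-k$ observed opinions together with the $n-k+1$ phantom votes $\frac{k}{n+k},\frac{k+1}{n+k},\dots,\frac{n}{n+k}$.

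\begin{theorem}[Optimal imputation]
\label{thm:upper}
Let $\G$ be connected, $\alpha_i\in(0,1)$, $1\le K\le\infty$ and $\beta<1$. For every $U$ and $x^*$, the loop with the rule $F^\circ$ converges to a unique stable point, and
\[
|\pi^\top\xps-\pi^\top x^*|\ \le\ \beta\,\frac{1+p}{4}.
\]
\end{theorem}

On regular graphs with $\alpha_i\equiv\alpha$, the rule needs only $n$ and $k$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore settle the minimax problem in that setting. For every $\alpha$, every $K$ and every rational $p\in(0,1)$, the best worst-case bias of a continuous rule that does not know the graph is exactly $(1+p)/4$. Here the worst case ranges over regular graphs of all sizes, sets $U$ with $|U|=pn$, innate opinions, $\beta<1$, and stable points.

\section{Discussion}

Consensus in predictive loops survives missing data, but its value can move far. In the model we studied, the choice of imputation rule for a single individual decides whether the worst-case bias is about $1/4$ or about $1$.

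The lower bound relies on two features of the platform, and dropping either can remove it. The first is ignorance of the graph. Take a regular graph with $\alpha_i\equiv\alpha$, $K=\infty$ and $U=\{u\}$, and predict for $u$ the average of its neighbors. Summing $\alpha(x-Wx)=(1-\alpha)(\delta x^*+\beta f-x)$ over all nodes gives $\sum_{i\in O}(x_i-x_i^*)=\alpha(x^*_u-f_u)$, so the bias is at most $2/n$. The second is perfect prediction of the observed individuals. If everyone on a regular graph is shown the observed mean, then its stable value is the mean of $\Psi x^*$ over $O$, and the bias is at most $p$. Our model also excludes rules with memory, which could store an estimate from before the loop began.

Several questions remain. Theorem~\ref{thm:lower} uses a worst-case unobserved set, and we do not know the optimal bias for a random one. It does not cover the case $k=K=1$, or rules that give different values to different unobserved individuals. Finally, our examples rely on bottlenecks, and we make no claim about the size of the effect on real networks. On a given regular network it can be computed from \eqref{eq:weights} by solving one linear system.

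\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2026)]{acemoglu26}
D.~Acemoglu, T.~Lin, A.~Ozdaglar, and J.~Siderius. How AI aggregation affects knowledge. arXiv:2604.04906, 2026.

\bibitem[Aldous and Fill(2002)]{aldous02}
D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem[Amir et~al.(2025)]{amir25}
G.~Amir, I.~Arieli, G.~Ashkenazi-Golan, and R.~Peretz. Granular DeGroot dynamics: a model for robust naive learning in social networks. \emph{Journal of Economic Theory}, 223, 2025.

\bibitem[Avrachenkov et~al.(2014)]{avrachenkov14}
K.~Avrachenkov, R.~van~der Hofstad, and M.~Sokol. Personalized PageRank with node-dependent restart. arXiv:1408.0719, 2014.

\bibitem[Barnes and Feige(1996)]{barnes96}
G.~Barnes and U.~Feige. Short random walks on graphs. \emph{SIAM Journal on Discrete Mathematics}, 9(1):19--28, 1996.

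\bibitem[Ben-Ari and Pinsky(2009)]{benari09}
I.~Ben-Ari and R.~G. Pinsky. Ergodic behavior of diffusions with random jumps from the boundary. \emph{Stochastic Processes and their Applications}, 119(3):864--881, 2009.

\bibitem[Bollob\'as(1988)]{bollobas88}
B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics}, 9(3):241--244, 1988.

\bibitem[Caragiannis et~al.(2022)]{caragiannis22}
I.~Caragiannis, G.~Christodoulou, and N.~Protopapas. Truthful aggregation of budget proposals with proportionality guarantees. In \emph{AAAI}, 2022. arXiv:2203.09971.

\bibitem[Freeman et~al.(2021)]{freeman21}
R.~Freeman, D.~M. Pennock, D.~Peters, and J.~Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 193, 2021.

\bibitem[Friedkin and Johnsen(1990)]{fj90}
N.~E. Friedkin and E.~C. Johnsen. Social influence and opinions. \emph{Journal of Mathematical Sociology}, 15(3--4):193--206, 1990.

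\bibitem[Garsia(1965)]{garsia65}
A.~M. Garsia. A simple proof of E.~Hopf's maximal ergodic theorem. \emph{Journal of Mathematics and Mechanics}, 14(3):381--382, 1965.

\bibitem[Golub and Jackson(2010)]{golub10}
B.~Golub and M.~O. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics}, 2(1):112--149, 2010.

\bibitem[Mohar(1989)]{mohar89}
B.~Mohar. Isoperimetric numbers of graphs. \emph{Journal of Combinatorial Theory, Series B}, 47(3):274--291, 1989.

\bibitem[Moulin(1980)]{moulin80}
H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

\bibitem[Perdomo et~al.(2020)]{perdomo20}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, pages 7599--7609, 2020.

\bibitem[Wu et~al.(2026)]{wu26}
J.~Wu, R.~Abebe, and C.~Mendler-D\"unner. Reaching a consensus in predictive loops. arXiv:2603.12137, 2026.

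\end{thebibliography}

\appendix

\section{Proofs}

Except in Appendix~\ref{app:upper}, the graph is connected and $d$-regular and $\alpha_i\equiv\alpha$. The letter $C$ denotes a positive constant that depends only on $\alpha$ and may change from line to line. We write
\[
D(v)=v^\top(I-W)v=\frac1d\sum_{\{i,j\}\text{ edge}}(v_i-v_j)^2 .
\]
Conditioning on the first step of the chain shows that $h$ satisfies
\begin{equation}
h=0\ \text{ on }U,\qquad (I-\beta\Psi)h=\one\ \text{ on }O.
\label{eq:h}
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}
\label{lem:psi}
We have $\Psi=\E[W^J]$, where $J$ is a random integer with $0\le J\le K$ and $\Pr(J\ge t)=\alpha^t$ for $t\le K$. Moreover,
\[
I-\Psi=\sum_{t=1}^K\alpha^tW^{t-1}(I-W),\qquad
\alpha(1-\alpha)D(v)\le v^\top(I-\Psi)v\le\frac{\alpha}{1-\alpha}D(v).
\]
\end{lemma}

\begin{proof}
The first claim restates the definition of $\Psi$. The identity is the expectation of $I-W^J=\sum_{t=1}^JW^{t-1}(I-W)$. It gives the upper bound because $W$ is symmetric with eigenvalues in $[-1,1]$. The lower bound holds because every $I-W^t$ is positive semidefinite and $\Pr(J=1)\ge\alpha(1-\alpha)$.
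\end{proof}

\begin{lemma}
\label{lem:level}
Let $v\in\mathbb R^n$ and $\lambda\in\mathbb R$, and suppose that $B=\{i:v_i>\lambda\}\ne[n]$. Then $(v_j-\lambda)^2\le5|B|D(v)$ for every $j\in B$.
\end{lemma}

\begin{proof}
If $|B|\le d/2$, then $j$ has at least $d/2$ neighbors outside $B$, and so $D(v)\ge(v_j-\lambda)^2/2$. Otherwise take a shortest path from $j$ to the complement of $B$, of length $r$. Its first $r-1$ nodes have all their neighbors in $B$. No node is adjacent to more than three nodes of a shortest path, so $(r-1)d\le3|B|$. Cauchy--Schwarz along the path gives $(v_j-\lambda)^2\le rdD(v)\le(3|B|+d)D(v)\le5|B|D(v)$.
\end{proof}

\begin{lemma}
\label{lem:h}
Every $v$ that vanishes on $U$ satisfies
\begin{equation}
(\one^\top v)^2\le Z\big(v^\top(I-\Psi)v+\delta\|v\|_2^2\big).
\label{eq:test}
\end{equation}
In particular, $Z\ge(n-k)^2/(k+\delta n)$. If $\beta\ge1/2$, then $D(h)\le CZ$ and $\max_ih_i\le CZ^{2/3}$. Finally, $\E[\tau\mid Y_0=i]\le Cn^2$ for every $i$.
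\end{lemma}

\begin{proof}
The matrix $I-\beta\Psi=\beta(I-\Psi)+\delta I$ is positive definite. By \eqref{eq:h}, we have $v^\top(I-\beta\Psi)h=\one^\top v$ and $h^\top(I-\beta\Psi)h=Z$. Cauchy--Schwarz for this form gives \eqref{eq:test}. The bound on $Z$ follows by taking $v=\one_O$, since $\one_O^\top(I-\Psi)\one_O=\one_O^\top\Psi\one_U\le k$.

Let $\beta\ge1/2$. Then $h^\top(I-\Psi)h\le2Z$, and Lemma~\ref{lem:psi} gives $D(h)\le CZ$. Put $H=\max_ih_i$. The set $\{i:h_i>H/2\}$ misses $U$ and has at most $2Z/H$ elements. Lemma~\ref{lem:level} yields $H^2/4\le5(2Z/H)\,CZ$, that is, $H^3\le CZ^2$. Since $Z\le nH$, this also gives $H\le Cn^2$. The last claim follows by letting $\beta\to1$.
\end{proof}

\begin{lemma}
\label{lem:random}
Let $U$ be uniformly random of size $k$ and independent of the chain. Then $\E[\tau\mid Y_0=j]\le C(n/k)^2$ for every $j$.
\end{lemma}

\begin{proof}
\emph{Returns.} Fix a node $i$ and an integer $t\ge2$. Put $\rho=1-1/t$ and $g=\sum_{m\ge0}\rho^m\Psi^m\one_{\{i\}}$. Then $g\ge0$, $\one^\top g=t$ and $g^\top(I-\rho\Psi)g=g_i$, so $D(g)\le Cg_i$. The set $B=\{l:g_l>g_i/2\}$ has at most $2t/g_i$ elements. If $B=[n]$, then $g_i\le2t/n$. Otherwise Lemma~\ref{lem:level} gives $g_i^2\le Ct$. Since $\rho^m\ge1/3$ for $m<t$, there is a constant $C_1=C_1(\alpha)\ge1$ with
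\[
\sum_{m<t}(\Psi^m)_{ii}\le C_1\sqrt t+6t/n .
\]

\emph{Range.} Let $N$ count the ordered pairs of times $m,m'<t$ with $Y_m=Y_{m'}$. From any starting node, the last bound gives $\E N\le2t(C_1\sqrt t+6t/n)$. By Cauchy--Schwarz, $Y_0,\dots,Y_{t-1}$ contain at least $t^2/N$ distinct nodes. By Markov's inequality, with probability at least $1/2$ this number is at least $(4C_1/\sqrt t+24/n)^{-1}$. For $1\le r\le r_0:=\lfloor n/48\rfloor$ and $t=\lceil64C_1^2r^2\rceil$, the latter quantity is at least $r$. Let $T_r$ be the first time at which $r$ distinct nodes have been visited, with $T_0=0$. Repeating the experiment over consecutive blocks of $t$ steps gives $\E T_r\le2t\le Cr^2$.

\emph{Hitting $U$.} List the nodes in order of their first visit, and let $M$ be the position of the first member of $U$. Then $\tau=T_M$. As $U$ is uniform, $M$ is independent of the chain and $\Pr(M>r)\le(1-k/n)^r$. Hence $\E M^2\le2(n/k)^2$. On the event $M>r_0$, condition on $U$ and on the chain up to time $T_{r_0}$. By Lemma~\ref{lem:h}, the expected remaining time is at most $Cn^2$. Since $M>r_0$ implies $M>n/48$,
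\[
\E\tau\le\E T_{\min\{M,r_0\}}+Cn^2\Pr(M>r_0)\le C\,\E M^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Let $x,f$ solve \eqref{eq:frozen} and put $y=f-\varphi\one$. This vector vanishes on $U$ and agrees on $O$ with
\begin{equation}
x-\varphi\one=\delta\Psi(x^*-\varphi\one)+\beta\Psi y.
\label{eq:centered}
\end{equation}
Because $h$ is supported on $O$, multiplying by $h^\top$ gives $h^\top(I-\beta\Psi)y=\delta h^\top\Psi(x^*-\varphi\one)$. By the symmetry of $\Psi$ and \eqref{eq:h}, this reads
\begin{equation}
\sum_{i\in O}(x_i-\varphi)=\delta Z\,(w^\top x^*-\varphi).
\label{eq:balance}
\end{equation}
Under mean imputation the left side is zero, which proves (a).

For (b), equation \eqref{eq:centered} gives $|y|\le\delta\one+\beta\Psi|y|$ on $O$. Iterating yields $|y|\le\delta h$. By \eqref{eq:centered} and Lemma~\ref{lem:h}, we get $\|x-\varphi\one\|_\infty\le\delta(1+Cn^2)$. The partial derivatives of $F$ at a constant vector are equal by symmetry, and they sum to $1$ because $F(c\one)=c$. The gradient is uniformly continuous on the cube. So at a stable point, as $\delta\to0$ with the graph fixed,
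\[
0=F(x_O)-\varphi=\frac1{n-k}\sum_{i\in O}(x_i-\varphi)+o(\delta).
\]
As $Z\ge1$, equation \eqref{eq:balance} implies $\varphi-w^\top x^*\to0$. Hence $x\to(\bar w^\top x^*)\one$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}[Proof of (a)]
Suppose first that $\delta\ge k/n$. Lemma~\ref{lem:h} gives $Z\ge n/(8\delta)$, and $h_i\le1/\delta$ for all $i$. Thus $w_j\le8/n$. Both claims follow because $s_{\mathrm{worst}}\le s_{\mathrm{rand}}\le n$.

Now let $\delta<k/n$. Then $\beta>1/2$ and $Z\ge n^2/(8k)$. By Lemma~\ref{lem:h},
\[
w_j\le\max_ih_i/Z\le CZ^{-1/3}\le C(k/n^2)^{1/3}.
\]
For random $U$, Lemma~\ref{lem:random} gives $\E h_i\le C(n/k)^2$ for every $i$. Therefore we also have $\E w_j\le(8k/n^2)\,C(n/k)^2\le C/k$. Summing over $j\in S$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
The edge expansion of a graph is the minimum of $|\partial X|/|X|$ over nonempty sets $X$ containing at most half of the nodes, where $\partial X$ is the set of edges leaving $X$. We use two published facts. There is $\iota>0$ such that simple $3$-regular graphs with edge expansion at least $\iota$ exist on every sufficiently large even number of nodes \citep{bollobas88}. Further, in a graph of maximum degree $3$ and edge expansion at least $\iota'$, every vector $v$ with average $\bar v$ satisfies Cheeger's inequality $\sum_i(v_i-\bar v)^2\le(6/\iota'^2)\sum_{\text{edges}}(v_i-v_j)^2$ \citep{mohar89}.

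\emph{The graph.} Let $r=\lfloor s/4\rfloor$. Take an expander as above on $n-4r$ nodes and delete an edge that lies on a cycle. Call the result the bulk. It is connected and each of its cuts has lost at most one edge, so its edge expansion is at least $\iota/2$. A diamond is a complete graph on four nodes with one edge removed. Join $r$ diamonds in a chain by edges between their nodes of degree two, and attach the two ends of the chain to the endpoints of the deleted edge. The graph is simple, connected and $3$-regular. Let $S$ consist of the $4r$ nodes of the diamonds. In both parts of (b), we have $\beta\ge1/2$ for large $n$.

\emph{The weight of the bulk.} Suppose that at least $k/2$ nodes of $U$ lie in the bulk. Let $\bar h$ be the average of $h$ over the bulk. Since $h$ vanishes on $U$, Cheeger's inequality and Lemma~\ref{lem:h} give $k\bar h^2/2\le CD(h)\le CZ$. By \eqref{eq:h}, we have $h_j-1\le(\Psi h)_j\le2h_j$ for $j\in O$. The entries of $\Psi h$ sum to $Z$, so the first of these inequalities implies $(\Psi h)(U)\le n$. The second then gives
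\begin{equation}
1-w(S)\le\frac{2n\bar h+n}{Z}\le C\sqrt{\frac{n^2}{kZ}}+\frac{n^2}{kZ}.
\label{eq:bulk}
\end{equation}
It remains to check the assumption on $U$ and to show that $kZ/n^2\to\infty$.

\emph{A lower bound on $Z$.} Let $\ell\le r$ be a positive integer with $\delta\ell^2\le1$. Choose $\lfloor r/\ell\rfloor$ disjoint segments of $\ell$ consecutive diamonds, and suppose that $m\ge1$ of them avoid $U$. Let $v$ equal $\min\{i,\ell+1-i\}$ on the $i$-th diamond of each of these $m$ segments, and $0$ elsewhere. Then $\one^\top v\ge m\ell^2$, $D(v)\le m(\ell+1)/3$, and $\delta\|v\|_2^2\le4\delta m\ell^3\le4m\ell$. By \eqref{eq:test} and Lemma~\ref{lem:psi},
\[
Z\ge m\ell^3/C.
\]

\emph{A set $U$ disjoint from $S$.} All of $U$ lies in the bulk. Take $\ell=r$ and $m=1$. Then $kZ/n^2\ge(r/s_{\mathrm{worst}})^3/C\to\infty$.

\emph{A random set $U$.} Here $k=o(s)=o(n)$. Put $\eta=(k/s)^{1/4}\to0$ and $\ell=\min\{r,\lceil\eta n/k\rceil\}$. For large $n$ we have $\ell\le\min\{s,n/k\}$, so $\delta\ell^2\le1$. Each segment meets $U$ with probability at most $4\ell k/n\le4\eta+4k/n\to0$. Also $\E|U\cap S|\le ks/n=o(k)$. By Markov's inequality, with probability tending to $1$, at least half of the segments avoid $U$ and at least $k/2$ nodes of $U$ lie in the bulk. This event does not depend on $\beta$. On it $m\ge r/(4\ell)$, and so
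\[
\frac{kZ}{n^2}\ge\frac{kr\ell^2}{Cn^2}\ge\frac1C\min\Big\{\frac{kr^3}{n^2},\ \frac{r\eta^2}{k}\Big\}\to\infty .
\]
In both cases \eqref{eq:bulk} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume $\varepsilon<1/4$, and it suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. The degree $d$ will be large. Constants in $\bigO(\cdot)$ depend only on $\alpha$ and, in case (i), on $p$.

\medskip\noindent\emph{Step 1: the graphs.} In both cases $O$ consists of two halves $X^+,X^-$ of equal size. Each half has a core $X_0^\pm\subseteq X^\pm$ that omits at most two nodes, and each half is divided into blocks. We describe $\G^+$. The graph $\G^-$ is its image under exchanging corresponding nodes of the two halves.

In case (i), write $p=b/(2a+b)$ with positive integers $a,b$. Let $d$ be odd and $r=\lfloor\sqrt d\rfloor$. Start with disjoint cliques on $d+1$ nodes. Use $a$ of them as the blocks of $X^+$, $a$ as the blocks of $X^-$, and $b$ for $U$. Set $X_0^\pm=X^\pm$. Each clique decomposes into $d$ perfect matchings. For every pair of a block of $X^+$ and a clique of $U$, delete $r$ unused matchings from each and insert $r$ disjoint perfect matchings between the two. Then, for every block of $X^-$, delete one of its edges $ij$ and one remaining edge $uu'$ inside $U$, and insert $iu$ and $ju'$. For large $d$ all cliques stay connected, and the graph is simple, connected and $d$-regular. Every node of $X^+$ has $rb$ neighbors in $U$, and every node of $X^-$ has at most one. Every node of $U$ has at most $(r+1)a$ observed neighbors.

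In case (ii), let $d$ be even and $U=\{u\}$. Each half is one block, made of a core $\{v_1,\dots,v_d\}$ and two gates $z_1,z_2$. Start with a clique on each half. Delete the edges $v_1z_1$, $z_1z_2$, $z_2v_2$ and $v_3v_4,v_5v_6,\dots,v_{d-1}v_d$. Join each gate to the corresponding gate of the other half. All observed nodes now have degree $d$. Finally, in $X^+$ only, delete $v_2v_3,v_4v_5,\dots,v_dv_1$ and join $u$ to all of $X_0^+$. This graph is also simple, connected and $d$-regular.

Let $P$ be the matrix on $\mathbb R^O$ that averages within blocks. In both cases, the neighborhood of an observed node differs from its block in $\bigO(\sqrt d)$ nodes. So $(Wv)_O=Pv_O+\bigO(d^{-1/2}\|v\|_\infty)$ for every $v\in\mathbb R^n$. As $P^2=P$ and both $W$ and $P$ are stochastic, induction gives
\begin{equation}
(W^tv)_O=Pv_O+\bigO\big(t\,d^{-1/2}\|v\|_\infty\big),\qquad t\ge1.
\label{eq:block}
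\end{equation}
Put $Q=(1-\alpha)I+\alpha P$. Averaging over $J$ in Lemma~\ref{lem:psi}, where $\E J\le\alpha/(1-\alpha)$, we obtain
\begin{equation}
(\Psi v)_O=Qv_O+\bigO\big(d^{-1/2}\|v\|_\infty\big).
\label{eq:Q}
\end{equation}
The inverse of $Q$ is $(I-\alpha P)/(1-\alpha)$. Hence, for large $d$, the submatrix $\Psi_{OO}$ is invertible and $\|\Psi_{OO}^{-1}\|_\infty=\bigO(1)$.

\medskip\noindent\emph{Step 2: the observations.} For $c\in[\varepsilon,1-\varepsilon]$, put $\sigma_+=1-\varepsilon-c$ and $\sigma_-=c-\varepsilon$. We define a vector $f=f(c)$ that is continuous in $c$, equals $c$ on $U$, and equals $c+\bigO(\delta d)$ everywhere. We show that on $\G^+$ it satisfies
\begin{equation}
\delta^{-1}\big((I-\Psi)f\big)_O=\sigma_+Q\one_{X_0^+}+\bigO(d^{-1/2}).
\label{eq:flux}
\end{equation}
By Lemma~\ref{lem:psi}, the left side is $\sum_{t=1}^K\alpha^t(W^{t-1}q)_O$, where $q=\delta^{-1}(I-W)f$.

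In case (i), let $\lambda=(\sum_{t=1}^K\alpha^t)^{-1}$ and
\[
f=c\one+\frac{\delta d\lambda}{rb}\big(\sigma_+\one_{X^+}-\sigma_-\one_{X^-}\big).
\]
The neighbor counts from Step~1 give $q=\lambda\sigma_+$ on $X^+$, $q=\bigO(1/r)$ on $X^-$, and $q=\bigO(1)$ on $U$. By \eqref{eq:block}, we have $(W^{t-1}q)_O=\lambda\sigma_+\one_{X^+}+\bigO(t\,d^{-1/2})$ for all $t\ge1$. Summing over $t$ proves \eqref{eq:flux}, since $Q\one_{X^+}=\one_{X^+}$.

In case (ii), let $f=c\one+(\delta/\alpha)\zeta$. Here $\zeta_u=0$ and, with $\sigma=\sigma_++\sigma_-$,
\[
\zeta=\begin{cases}
d\sigma_+&\text{on }X_0^+,\\
d\sigma_+-\sigma&\text{on the gates of }X^+,\\
-d\sigma_-+\sigma&\text{on the gates of }X^-,\\
-d\sigma_-&\text{on }X_0^-.
\end{cases}
\]
We compute $\alpha q=(I-W)\zeta$. A gate has $d-1$ neighbors in its own core and one gate neighbor in the other half. The value at a gate is therefore $\pm[-(d-1)\sigma+(d-2)\sigma]/d=\bigO(1/d)$. On $X_0^-$ the value is $\bigO(1/d)$. On $X_0^+$, the edge to $u$ makes it $\sigma_++\bigO(1/d)$. At $u$ it is $-d\sigma_+$. In summary,
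\[
\alpha q=\sigma_+\big(\one_{X_0^+}-d\one_{\{u\}}\big)+\bigO(1/d).
\]
When we apply $W$, the two main terms cancel on $X_0^+$ up to $\bigO(1/d)$. What remains is
\[
\alpha Wq=\sigma_+\big(\one_{X^+\setminus X_0^+}+\one_{\{u\}}\big)+\bigO(1/d).
\]
This main term is bounded and supported on three nodes, so $W^tq=\bigO(1/d)$ for all $t\ge2$. As $K\ge2$, the left side of \eqref{eq:flux} equals $\sigma_+(\one_{X_0^+}+\alpha\one_{X^+\setminus X_0^+})+\bigO(1/d)$. This proves \eqref{eq:flux}, because $Q\one_{X_0^+}=(1-\alpha)\one_{X_0^+}+\alpha\frac{d}{d+2}\one_{X^+}$.

\medskip\noindent\emph{Step 3: two exact explanations of the same observations.} Let $\hat g=\sigma_+\one_{X_0^+}+(1-c)\one_U$. By \eqref{eq:Q} and \eqref{eq:flux}, the vector $\hat g$ satisfies the equation
\[
(\Psi g)_O=\delta^{-1}\big((I-\Psi)f\big)_O
\]
on $\G^+$ up to an error of $\bigO(d^{-1/2})$. Since $\Psi_{OO}^{-1}$ is bounded, there is an exact solution $g$ with $g_U=\hat g_U$ and $g_O=\hat g_O+\bigO(d^{-1/2})$. Define innate opinions $x^+(c)=f+g$. Then $\delta x^+(c)+\beta f=f+\delta g$, and $(\Psi(f+\delta g))_O=f_O$. Thus $f(c)$ is exactly the prediction vector in \eqref{eq:frozen} for the instance $(\G^+,x^+(c))$ and $\varphi=c$.

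Choose $d$ large and then $\beta_0$ close to $1$. We can then ensure the following for all $\beta\in[\beta_0,1)$ and $c\in[\varepsilon,1-\varepsilon]$. All entries of $f$ and of the opinions $\Psi(f+\delta g)$ are within $\varepsilon$ of $c$. The vector $x^+(c)$ equals $1$ on $U$, is within $\varepsilon$ of $1-\varepsilon$ on $X_0^+$, and is within $\varepsilon$ of $c$ on the rest of $O$. Also $|X_0^+|/n\ge(1-p)/2-\varepsilon$. In particular, $f(c)$ and $x^+(c)$ lie in $[0,1]^n$, and
\[
\Mean(x^+(c))\ge p+(1-p)c+(1-c)\frac{1-p}2-3\varepsilon=c+(1-c)\frac{1+p}2-3\varepsilon .
\]
So the solution $x(c)$ of \eqref{eq:frozen} for this instance satisfies
\begin{equation}
\Mean(x^+(c))-\Mean(x(c))\ge(1-c)\frac{1+p}2-4\varepsilon .
\label{eq:plus}
\end{equation}
Exchanging the halves and replacing every opinion $z$ by $1-z$ maps $\G^+$ to $\G^-$ and $f(1-c)$ to $f(c)$. Hence there is $x^-(c)\in[0,1]^n$ such that the same vector $f(c)$ solves \eqref{eq:frozen} for $(\G^-,x^-(c))$ and $\varphi=c$. The opinions $x(c)$ of that instance satisfy
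\begin{equation}
\Mean(x(c))-\Mean(x^-(c))\ge c\,\frac{1+p}2-4\varepsilon .
\label{eq:minus}
\end{equation}

\medskip\noindent\emph{Step 4: a stable point.} Let $F$ be continuous. Suppose first that $F(f(c)_O)=c$ for some $c\in[\varepsilon,1-\varepsilon]$. Then both solutions from Step~3 are stable. Since $\max\{c,1-c\}\ge1/2$, either \eqref{eq:plus} or \eqref{eq:minus} gives bias at least $(1+p)/4-4\varepsilon$.

Otherwise $F(f(c)_O)-c$ has constant sign on $[\varepsilon,1-\varepsilon]$. If it is negative, fix the instance $(\G^+,x^+(\varepsilon))$. The continuous function $\varphi\mapsto F(x(\varphi)_O)-\varphi$ is nonnegative at $0$ and negative at $\varepsilon$. So there is a stable point with $\varphi\le\varepsilon$. As $x(\varphi)\le x(\varepsilon)$, inequality \eqref{eq:plus} shows that its bias is at least $(1-\varepsilon)(1+p)/2-4\varepsilon\ge(1+p)/4-4\varepsilon$. If the sign is positive, the same argument applies to $(\G^-,x^-(1-\varepsilon))$ on the interval $[1-\varepsilon,1]$, using \eqref{eq:minus}.
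\end{proof}

\subsection{Proofs of Proposition~\ref{prop:maximal} and Theorem~\ref{thm:upper}}
\label{app:upper}

Here we use only that $\Psi$ is row-stochastic and that $\pi^\top\Psi=\pi^\top$.

\begin{proof}[Proof of Proposition~\ref{prop:maximal}]
Let $v$ be the positive part of $f-\varphi\one$. It equals $x-\varphi\one$ on $A^+$ and vanishes elsewhere. By \eqref{eq:frozen}, every $i\in A^+$ satisfies
\[
v_i\le\delta\big((\Psi x^*)_i-\varphi\big)+\beta(\Psi v)_i .
\]
Multiply by $\pi_i$ and sum over $A^+$. The vectors $\Psi x^*$ and $\Psi v$ are nonnegative, so we may extend their sums to all of $[n]$. This gives $\pi^\top v\le\delta(\pi^\top x^*-\varphi\,\pi(A^+))+\beta\pi^\top v$, that is,
\[
\pi^\top v+\varphi\,\pi(A^+)\le\pi^\top x^* .
\]
The first claim follows because $v\ge0$. Moreover, $\pi^\top f\le\varphi+\pi^\top v\le\pi^\top x^*+\varphi(1-\pi(A^+))$. Equation \eqref{eq:frozen} gives $\pi^\top x-\pi^\top x^*=\beta(\pi^\top f-\pi^\top x^*)$, which proves the upper bound. For the lower bound, apply the upper bound to $\one-x^*$, $\one-x$, $\one-f$ and $1-\varphi$, which also satisfy \eqref{eq:frozen}.
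\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The rule $F^\circ$ is a maximum of minima of coordinates and constants. It is therefore $1$-Lipschitz for the maximum norm, and the loop converges to a unique stable point $x=\xps$. Let $\varphi=F^\circ(x_O)$.

A set attaining the maximum in \eqref{eq:rule} is contained in $A^+$. Hence $(1+p)\varphi\le p+\pi(A^+)$, or equivalently
\[
1-\pi(A^+)\le(1+p)(1-\varphi).
\]
On the set $A=O\setminus A^-$, all opinions exceed $\varphi$. Its term in \eqref{eq:rule} is at most $\varphi$, so $p+\pi(A)\le(1+p)\varphi$. This says that
\[
1-\pi(A^-)\le(1+p)\varphi .
\]
Proposition~\ref{prop:maximal} now gives $|\pi^\top x-\pi^\top x^*|\le\beta(1+p)\varphi(1-\varphi)\le\beta(1+p)/4$.
\end{proof}

\end{document}
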